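\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Bin}{\operatorname{Bin}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Absolute moments of real order of the binomial distribution:
an exact series and sharp exponential remainders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim\Bin(N,p)$, $0<p<1$, $q=1-p$ and $\sigma^2=Npq$. For every real $s>0$ we write
$\E|X-Np|^s$ as the sum of two absolutely convergent series of generalised binomial
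coefficients. We then expand this moment, and the tail probability at a bounded distance
from the mean, in descending powers of $\sigma$. All coefficients are in closed form, and the
remainder bound is uniform in $N$, in $p$ and in the number of terms. For $\sigma\ge1$ a
suitable truncation has error at most $e^{-2\pi N\min(p,q)}$ times a factor polynomial in
$\sigma$. For arbitrary sums of independent Bernoulli variables the same holds with
$e^{-2\sigma^2}$. For absolute moments whose order is not an even integer, the constants
that produce these two exponents are the best possible in the remainder bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X\sim\Bin(N,p)$ with $0<p<1$, and put $q=1-p$, $\sigma^2=Npq$ and $Y=|X-Np|$.
Elezovi\'c \cite[Thm 3.2]{elezovic} gave a ``ladder'' that reduces each odd moment of $Y$
to finitely many masses and tail probabilities. He expanded these tails, computing the first
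two coefficients \cite[Thm 4.1]{elezovic}, and deduced a complete asymptotic expansion of
the odd moments \cite[Cor.~6.1]{elezovic}. The ladder needs an integer exponent. The
expansions need $p$ in a compact subset of $(0,1)$ and a fixed number of terms, and their
general coefficient is described by a procedure. Here we treat all real orders $s>0$, all
$p$ and any number of terms, and we give a formula for each coefficient.

Our first result is exact (Section~\ref{sec:ladder}). For all $s>0$, $N\ge1$ and $p\in(0,1)$,
\[
 \E Y^s=\sum_{n\ge0}\alpha_{2n}\binom{4Npq}{s/2-n}
        +\sum_{n\ge0}\beta^*_n\binom{4Npq}{-n-1/2},
\]
and both series converge absolutely. The $\alpha_{2n}$ depend only on $s$ and $p$. The
$\beta_n^*$ are finite combinations of Hurwitz zeta values and depend on $N$ only through
$h=\lceil Np\rceil-Np$.

Our second result is the expansion in powers of $\sigma$ (Section~\ref{sec:expansion}).
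Let $\mathcal E_M$ be the sum of its terms of order $\sigma^{-m}$ with $m<M$. Then
\begin{equation}\label{eq:intro}
 |\E Y^s-\mathcal E_M|\le C_s\,M^{s+3}\,\frac{\Gamma(M/2)}{(R\sigma^2)^{M/2}}
 \quad\text{for all }M\ge1,\qquad R=\frac{2\pi}{\max(p,q)},
\end{equation}
where $C_s$ depends on $s$ alone. For $\sigma\ge1$, the choice $M=2R\sigma^2$ gives the error
$O(\sigma^{2s+5}e^{-2\pi N\min(p,q)})$. With $R=2$, the bound holds for every sum of
independent Bernoulli variables, whatever their success probabilities.

Our third result is that neither value of $R$ can be increased when $s$ is not an even
integer (Section~\ref{sec:sharp}). For the binomial we find the asymptotic form of the late
terms. For Bernoulli sums we give examples that approach the constant $2$.

The remainder theorem also covers tail probabilities at a bounded distance from the mean.
In Section~\ref{sec:consequences} we use it to evaluate all the tail and odd-moment
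coefficients of \cite{elezovic}. Earlier work is discussed in Remarks~\ref{rem:exact-lit},
\ref{rem:exp-lit} and \ref{rem:late-lit}.

From now on $X$ is a \emph{Bernoulli sum}: a sum of $N$ independent indicators with means
$p_j=1-q_j\in(0,1)$. We say so when it is assumed to be binomial. Its mean and variance are
$\mu$ and $\sigma^2$, and $Y=|X-\mu|$, $h=\lceil\mu\rceil-\mu$. For $|\Im z|<\pi$ let
\[
 F(z)=\frac1{\sigma^2}\sum_{j=1}^N\bigl[\log(q_j+p_je^z)-p_jz\bigr]=\frac{z^2}2+O(z^3),
\]
so that $e^{\sigma^2F(z)}=\E e^{z(X-\mu)}$, which is entire. For the binomial, $F$ does not
depend on $N$. For $s\ge0$ and real $c$ we put
\[
 S_s(c)=\sum_{k>c}(k-c)^s\Pr\{X=k\},\qquad d=c-\mu,\qquad a=\lfloor c\rfloor+1-c\in(0,1].
\]
Powers and logarithms are principal, $[z^k]$ extracts a coefficient, $\zeta(\cdot,a)$ is the
Hurwitz zeta function, $B_j$ is the $j$th Bernoulli polynomial, and
$\binom xy=\Gamma(x+1)/(\Gamma(y+1)\Gamma(x-y+1))$.

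\section{One integral for every order}\label{sec:integral}

The lattice enters through the kernel
\[
 L_s(z,a)=\sum_{k\ge0}(k+a)^se^{-(k+a)z},\qquad \Re z>0 .
\]
The identities in the first lemma are classical \cite[\S1.11]{erdelyi}.

\begin{lemma}[The kernel]\label{lem:kernel}
Let $s\ge0$ and $0<a\le1$. The function $H_s(z,a):=L_s(z,a)-\Gamma(s+1)z^{-s-1}$ continues
holomorphically to $|\Im z|<2\pi$. There
\begin{equation}\label{eq:Hbound}
 |H_s(z,a)|\le C_s\,(2\pi-|\Im z|)^{-s-1},
\end{equation}
with $C_s$ depending only on $s$, and
\begin{equation}\label{eq:Htaylor}
 H_s(z,a)=\sum_{j\ge0}\zeta(-s-j,a)\frac{(-z)^j}{j!},\qquad |z|<2\pi .
\end{equation}
If $s>0$, then
\begin{equation}\label{eq:lipschitz}
 H_s(z,a)=\Gamma(s+1)\sum_{\ell\ne0}e^{2\pi i\ell a}(z+2\pi i\ell)^{-s-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $s>0$. For $\Re z>0$, \eqref{eq:lipschitz} is Poisson's summation formula for
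$t\mapsto t_+^se^{-zt}$. In the strip we have $|z+2\pi i\ell|\ge|\ell|(2\pi-|\Im z|)$, which
gives the continuation and \eqref{eq:Hbound}. Termwise differentiation at $0$ and Hurwitz's
formula for $\zeta(-s-j,a)$ give \eqref{eq:Htaylor}.

For $s=0$ we have $H_0=e^{-az}/(1-e^{-z})-1/z$. This is bounded for $|\Re z|\ge1$, uniformly
in $a$, and $(z^2+4\pi^2)H_0$ is continuous on the compact set $|\Re z|\le1$,
$|\Im z|\le2\pi$, $0\le a\le1$. This proves \eqref{eq:Hbound}. Finally \eqref{eq:Htaylor}
follows from the generating function of the $B_j$ and $\zeta(-j,a)=-B_{j+1}(a)/(j+1)$.
\end{proof}

\begin{lemma}[Inversion]\label{lem:inversion}
Let $s\ge0$, and let $c$ and $x$ be real. Along any path that lies in $|\Im z|\le\pi$ and
avoids $(-\infty,0]$,
\begin{equation}\label{eq:inversion}
 S_s(c)=\frac1{2\pi i}\int_{x-i\pi}^{x+i\pi}e^{\sigma^2F(z)}\,e^{-dz}L_s(z,a)\,\mathrm dz .
\end{equation}
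\end{lemma}

\begin{proof}
For $\Re z>0$ the integrand equals $\E\sum_{k>c}(k-c)^se^{(X-k)z}$. Termwise integration
proves \eqref{eq:inversion} for a vertical segment with $x>0$. The same expression shows
that the integrand takes equal values at $x\pm i\pi$ for $x>0$, and hence, by analyticity,
for all real $x$. When the path is deformed, the two horizontal pieces therefore cancel.
\end{proof}

We shall make two different changes of variable in \eqref{eq:inversion}. For a real power
series $V(z)=v_2z^2+\cdots$ with $v_2>0$, define
\begin{equation}\label{eq:alphabeta}
\begin{aligned}
 \alpha_k(V)&=\Gamma(s+1)\,[z^k]\;e^{-dz}\bigl(V(z)/z^2\bigr)^{(s-k)/2},\\
 \beta_n(V)&=[z^{2n}]\;e^{-dz}H_s(z,a)\bigl(V(z)/z^2\bigr)^{-n-1/2}.
\end{aligned}
\end{equation}

\begin{lemma}[Change of variable]\label{lem:change}
Let $z(u)$ be a univalent map of a disc about $0$ into $|\Im z|<2\pi$, with real Taylor
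coefficients, $z(0)=0$ and $z'(0)>0$. Suppose $V(z(u))=u^2$ near $0$. Then
\[
 G_1=\Gamma(s+1)e^{-dz}(u/z)^{s+1}z'(u),\qquad G_2=e^{-dz}H_s(z,a)\,z'(u)
\]
are holomorphic in the disc, the power of $u/z$ being continued from its positive value at
$0$, and $[u^k]G_1=\alpha_k(V)$, $[u^{2n}]G_2=\beta_n(V)$. If $u\notin(-\infty,0]$, then
$z(u)\notin(-\infty,0]$ and
\begin{equation}\label{eq:split}
 e^{-dz}L_s(z,a)\,z'(u)=u^{-s-1}G_1(u)+G_2(u).
\end{equation}
\end{lemma}

\begin{proof}
By univalence $z(u)/u$ has no zeros, so $G_1$ is holomorphic. Univalence and real
coefficients also imply that $z$ increases on the real diameter and that $\Im z(u)$ has the
sign of $\Im u$. So both sides of \eqref{eq:split} are holomorphic in the slit disc, and they
agree for $u>0$. Changing variable in a residue,
\[
 [u^k]G_1=\Gamma(s+1)\operatorname*{Res}_{z=0}\;z^{-k-1}e^{-dz}(u/z)^{s-k},
\]
and $u/z=(V/z^2)^{1/2}$. The computation for $G_2$ is the same.
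\end{proof}

The powers of $u$ will be integrated along the imaginary axis, indented to the right of $0$.
For $x>0$ and every real $\lambda$,
\begin{equation}\label{eq:model}
 \int_{-i}^{i}\frac{(1+u^2)^x}{u^{\lambda+1}}\frac{\mathrm du}{2\pi i}
   =\frac12\binom x{\lambda/2},\qquad
 \int_{-i\infty}^{i\infty}\frac{e^{\sigma^2u^2}}{u^{\lambda+1}}\frac{\mathrm du}{2\pi i}
   =\frac{\sigma^\lambda}{2\,\Gamma(1+\lambda/2)}.
\end{equation}
Indeed, for $\lambda<0$ the indentation can be removed. The integrals then equal
$-\pi^{-1}\sin(\pi\lambda/2)$ times $\int_0^1(1-t^2)^xt^{-\lambda-1}\mathrm dt$ and
$\int_0^\infty e^{-\sigma^2t^2}t^{-\lambda-1}\mathrm dt$ respectively, and the reflection
formula gives \eqref{eq:model}. Both sides are entire in $\lambda$.

\begin{remark}[Folding]\label{rem:fold}
For $s>0$, $\E Y^s$ is the sum of $S_s(\mu)$ and the corresponding quantity for $N-X$. In
both, $d=0$. The values of $a$ are $h$ and $1-h$, where $a=0$ is read as $a=1$, in agreement
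with \eqref{eq:lipschitz}. Passing to $N-X$ replaces $F(z)$ by $F(-z)$. Replacing $V(z)$ by
$V(-z)$ multiplies $\alpha_k$ by $(-1)^k$, so odd $k$ will cancel. The two coefficients
$\beta_n$ have the average
\[
 \beta_n^*(V)=[z^{2n}]\;Z_s(z,h)\bigl(V(z)/z^2\bigr)^{-n-1/2},
\]
where
\begin{equation}\label{eq:Z}
\begin{aligned}
 Z_s(z,h)&=\tfrac12\bigl[H_s(z,h)+H_s(-z,1-h)\bigr]\\
 &=\frac{\Gamma(s+1)}2\sum_{\ell\ne0}e^{2\pi i\ell h}
   \bigl[(z+2\pi i\ell)^{-s-1}+(-z-2\pi i\ell)^{-s-1}\bigr].
\end{aligned}
\end{equation}
In particular $Z_s=0$ for even $s$, and $Z_s=H_s$ for odd $s$.
\end{remark}

\section{The saddle-point map}\label{sec:map}

Let $z(w)=\sqrt2\,w+\cdots$ be the solution of $F(z)=w^2$ near $0$. Its coefficients are
real. Our theorems rest on how far it can be continued.

\begin{lemma}[Bernoulli sums]\label{lem:universal}
For every Bernoulli sum, $z(w)$ extends to a univalent map of $|w|<\sqrt2$ into
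$|\Im z|<\pi$.
\end{lemma}

\begin{proof}
\emph{Critical points.} For $z=x+iy$,
\[
 \Im F'(z)=\frac1{\sigma^2}\sum_j\frac{p_jq_j\,e^x\sin y}{|q_j+p_je^z|^2},
\]
and $F$ is strictly convex on the real axis. So $0$ is the only zero of $F'$ in the strip.

\emph{The boundary.} We claim that $\liminf|F|\ge2$ at every boundary point of the strip,
including its two ends. As $\Re z\to\pm\infty$ we have $\Re F\to+\infty$, and at a zero of
some $q_j+p_je^z$ we have $\Re F\to-\infty$. By conjugation it remains to consider the other
points $x+i\pi$. Let $f_j$ be the boundary value there of $\log(q_j+p_je^z)-p_jz$, and put
$b=(x+\sinh x)/\pi$. If $p_je^x<q_j$, then
\[
 f_j=\log\bigl(1-p_j(1+e^x)\bigr)-p_jx-i\pi p_j,
\]
and $-\log(1-t)\ge t$ gives
\[
 -\Re f_j+b\Im f_j\ge p_j(1+e^x)-p_j\sinh x=p_j(1+\cosh x).
\]
If $p_je^x>q_j$, then $f_j=\log\bigl(1-q_j(1+e^{-x})\bigr)+q_jx+i\pi q_j$, and the same
expression is at least $q_j(1+\cosh x)$. Both bounds exceed $p_jq_j(1+\cosh x)$. Summing over
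$j$ and using the Cauchy--Schwarz inequality,
\[
 |F|\sqrt{1+b^2}\ge-\Re F+b\Im F\ge1+\cosh x .
\]
Since $2(\cosh x-1)\ge x^2$ and $\pi^2>8$,
\[
 (1+\cosh x)^2\ge4+\sinh^2x+x^2\ge4+\tfrac12(x+\sinh x)^2\ge4(1+b^2).
\]
This proves the claim.

\emph{Lifting.} Let $\Delta$ be the disc of radius $2$ about $0$. By the claim,
$F:F^{-1}(\Delta)\to\Delta$ is proper. It has no critical point over $\Delta\setminus\{0\}$,
so it is a covering there. The fundamental group of $0<|w|<\sqrt2$ is generated by a small
circle, on which $w\mapsto w^2$ has the closed lift $z(w)$. Hence the lift extends to the
whole punctured disc. If $z(w_1)=z(w_2)$ with $w_1\ne w_2$, then $w_2=-w_1$. The lifts $z(w)$
and $z(-w)$ would then agree at one point, hence everywhere, contrary to $z'(0)\ne0$.
\end{proof}

\begin{lemma}[The binomial]\label{lem:binomial}
Let $X\sim\Bin(N,p)$ and $R=2\pi/\max(p,q)$. Then $z(w)$ extends to a univalent map of
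\[
 W=\{\Re w\le0,\ |\Im w^2|<2\pi/q\}\cup\{\Re w\ge0,\ |\Im w^2|<2\pi/p\}
\]
into the strip $|\Im z|<2\pi$, with the following properties.
\begin{enumerate}
\item[(i)] The imaginary axis is mapped onto a smooth arc in $|\Im z|<\pi$ that runs from
 $\log(q/p)-i\pi$ to $\log(q/p)+i\pi$.
\item[(ii)] If $R'<R$ and $A$ is real, the image of $\{\Re w^2\le A,\ |\Im w^2|\le R'\}$ lies
 in a compact subset of $|\Im z|<2\pi$.
\item[(iii)] If $p\le\frac12$ and $w_0=\sqrt R\,e^{3\pi i/4}$, then for $w\in W$ near $w_0$
 \begin{equation}\label{eq:return}
  z(w)=2\pi i+z\bigl(\bar w_0\,(1-w^2/w_0^2)^{1/2}\bigr).
 \end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The arc.} Put $P(z)=e^{pqF(z)}=qe^{-pz}+pe^{qz}$. Its zeros in $|\Im z|<2\pi$ are
$z_*=\log(q/p)+i\pi$ and $\bar z_*$. Define a smooth even function on $[-\pi,\pi]$ by
\[
 e^{\xi(y)}=\frac{q\sin py}{p\sin qy},\qquad\xi(0)=0 .
\]
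The arc $\mathcal C=\{\xi(y)+iy:|y|<\pi\}$ joins $\bar z_*$ to $z_*$ through $0$. On it
$P=qe^{-p\xi(y)}\sin y/\sin qy>0$, so by continuity $F$ is real on $\mathcal C$.

\emph{Continuation of $F$.} Let $\Omega$ be the strip $|\Im z|<2\pi$ with the closures of
$\mathcal C\pm2\pi i$ removed. These are two slits, running from $\pm2\pi i$ to $z_*$ and
$\bar z_*$. So $\Omega$ is simply connected and free of zeros of $P$, and $F$ continues to
it. The derivative $F'=(e^z-1)/(q+pe^z)$ vanishes in $\Omega$ only at $0$.

Since $P(z+2\pi i)=e^{-2\pi ip}P(z)$, the difference $F(z+2\pi i)-F(z)$ is locally constant
for $-\pi<\Im z<0$, $z\notin\mathcal C$. Now $\Im F(x\pm i\pi)$ equals $\mp\pi/q$ for
$x<\log(q/p)$ and $\pm\pi/p$ for $x>\log(q/p)$. Hence
\begin{equation}\label{eq:period}
 F(z+2\pi i)-F(z)=
 \begin{cases}-2\pi i/q&\text{to the left of }\mathcal C,\\
 \phantom{-}2\pi i/p&\text{to the right of }\mathcal C.\end{cases}
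\end{equation}
In particular $\Im F$ is bounded on $\Omega$.

\emph{The four quarters.} The real axis and $\mathcal C$ divide $\Omega$ into four quarters.
On the boundary of the upper left quarter, $\Im F=0$ along the real axis and $\mathcal C$. By
\eqref{eq:period}, $\Im F=-2\pi/q$ along the slit and the line $\Im z=2\pi$. At the two
remaining boundary points, $z_*$ and $\infty$, we have $|\Re F|\to\infty$. By the maximum
principle for bounded harmonic functions, $F$ maps this quarter into the strip
$-2\pi/q<\Im F<0$. The map is proper and has no critical point. It is therefore a covering of
a simply connected domain, hence a conformal bijection. Likewise the upper right quarter is
mapped onto $0<\Im F<2\pi/p$, and the lower quarters follow by conjugation.

On each real half-axis $F$ runs monotonically from $0$ to $+\infty$, and on each half of
$\mathcal C$ from $0$ to $-\infty$. Thus the double zero at $0$ is the only zero of $F$ in
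$\Omega$, and $w=\sqrt F=z/\sqrt2+\cdots$ is holomorphic in $\Omega$. It maps the real axis
and $\mathcal C$ bijectively onto the two coordinate axes, and each quarter bijectively onto
the part of $W$ in the corresponding quadrant. Its inverse is the required extension, and
(i) holds.

\emph{Properties (ii) and (iii).} An upper bound for $\Re F$ bounds $|\Re z|$, and on the
lines $\Im z=\pm2\pi$ the boundary values of $|\Im F|$ are at least $R$. This gives (ii).

In (iii) we have $R=2\pi/q$ and $w_0^2=-iR$. As $w\to w_0$, the point $z(w)$ approaches the
boundary of the upper left quarter while $F\to-iR$. By \eqref{eq:period}, the only possible
limit is $2\pi i$. So for $w$ near $w_0$ the point $z(w)-2\pi i$ lies in the lower left
quarter, and equals $z(\omega)$ for some $\omega$ in the third quadrant. By
\eqref{eq:period}, $\omega^2=w^2+iR=\bar w_0^2(1-w^2/w_0^2)$, which gives \eqref{eq:return}.
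\end{proof}

\section{The ladder at real order}\label{sec:ladder}

For the binomial put
\[
 U(z)=e^{F(z)/4}-1=\bigl(qe^{-pz}+pe^{qz}\bigr)^{1/(4pq)}-1=\frac{z^2}8+\cdots .
\]

\begin{theorem}[The exact series]\label{thm:exact}
Let $X\sim\Bin(N,p)$ with $N\ge1$ and $0<p<1$. For every $s\ge0$ and every real $c$,
\begin{equation}\label{eq:exact-one}
 S_s(c)=\frac12\sum_{k\ge0}\alpha_k(U)\binom{4Npq}{(s-k)/2}
       +\frac12\sum_{n\ge0}\beta_n(U)\binom{4Npq}{-n-1/2}.
\end{equation}
For every $s>0$, with $d=0$ in \eqref{eq:alphabeta},
\begin{equation}\label{eq:exact}
 \E|X-Np|^s=\sum_{n\ge0}\alpha_{2n}(U)\binom{4Npq}{s/2-n}
           +\sum_{n\ge0}\beta^*_n(U)\binom{4Npq}{-n-1/2}.
\end{equation}
All four series converge absolutely.
\end{theorem}

\begin{proof}
For $|u|<1$ let $w(u)=2u+\cdots$ be the odd holomorphic square root of $4\log(1+u^2)$. It is
univalent, because $w^2$ determines $u^2$ and $w$ is odd. Moreover $\Re w^2<4\log2$ and
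$|\Im w^2|<2\pi<R$. By Lemma~\ref{lem:binomial}(ii), $u\mapsto z(w(u))$ maps the unit disc
univalently into a compact subset of $|\Im z|<2\pi$. It satisfies $U(z)=u^2$, so
Lemma~\ref{lem:change} applies with $V=U$.

The image has finite area, so $\mathrm dz/\mathrm du$ is square integrable over the disc. The
factors $e^{-dz}$ and $H_s(z,a)$ are bounded, and $u/z$ is bounded by Koebe's growth theorem.
Hence $G_1$ and $G_2$ are square integrable. Equivalently, the Taylor coefficients $g_k$ of
either function satisfy
\begin{equation}\label{eq:bergman}
 \sum_{k\ge0}\frac{|g_k|^2}{k+1}<\infty .
\end{equation}

Put $x=4Npq$, so that $e^{\sigma^2F}=(1+u^2)^x$. By Lemma~\ref{lem:binomial}(i), the slightly
indented segment from $-i$ to $i$ is mapped onto a path allowed in
Lemma~\ref{lem:inversion}. Therefore
\[
 S_s(c)=\frac1{2\pi i}\int_{-i}^{i}(1+u^2)^x\bigl[u^{-s-1}G_1(u)+G_2(u)\bigr]\mathrm du .
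\]
Write either summand in the bracket as $\sum_kg_ku^{k-\lambda-1}$, with $\lambda=s$ or
$\lambda=-1$. For the part with $k\ge\lambda+1$ the indentation can be removed, and
\[
 \int_0^1(1-t^2)^xt^{k-\lambda-1}\mathrm dt=O(k^{-x-1}).
\]
Since $x>0$, \eqref{eq:bergman} and the Cauchy--Schwarz inequality give
$\sum_{k\ge1}|g_k|k^{-x-1}<\infty$. We may thus integrate termwise by \eqref{eq:model}, and
the resulting series converge absolutely. The odd coefficients of $G_2$ are multiplied by
binomial coefficients with a negative integer lower index, which vanish. This proves
\eqref{eq:exact-one}, and Remark~\ref{rem:fold} gives \eqref{eq:exact}.
\end{proof}

As a check, take $N=s=1$ and $p=\frac12$. Then $U=\cosh(z/2)-1$, and \eqref{eq:exact} becomes
$\frac12=\frac{\sqrt2}\pi\bigl(1+\frac1{12}+\frac3{160}+\frac5{896}+\cdots\bigr)$, the series
for $\arcsin(1/\sqrt2)=\pi/4$.

\begin{remark}[Integer orders and earlier work]\label{rem:exact-lit}
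For even $s$ the second series in \eqref{eq:exact} vanishes and the first terminates. For odd
$s$, the terms with odd $k$ that cancel in \eqref{eq:exact} are finite in number. In the
difference of the two one-sided moments they alone survive, and give $\E(X-Np)^s$. Each of them is divisible
by $q-p$, since exchanging $p$ and $q$ changes its sign. These facts correspond to the sum rule
and the divisibility in \cite[Thm 3.2]{elezovic}.

Finite reductions at integer order go back to Katti \cite{katti}; see \cite{ruzankin} for the
Poisson law. The conversion of a Laplace integral into a factorial series is a classical device
\cite{norlund}. Lemma~\ref{lem:binomial} is what makes it converge here for all $N$, $p$ and
$s$. The parametrisation of $\mathcal C$ by a quotient of sines is of the kind used in
Zolotarev's integrals for stable laws \cite{zolotarev}.
\end{remark}

\section{The complete expansion and its remainder}\label{sec:expansion}

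We return to general Bernoulli sums. For real $M\ge1$ put
\begin{align*}
 \mathcal S_M&=\frac12\sum_{0\le k<s+M}\frac{\alpha_k(F)\,\sigma^{s-k}}{\Gamma(1+\frac{s-k}2)}
   +\frac12\sum_{1\le2n+1<M}\frac{\beta_n(F)\,\sigma^{-2n-1}}{\Gamma(\frac12-n)},\\
 \mathcal E_M&=\sum_{0\le2n<s+M}\frac{\alpha_{2n}(F)\,\sigma^{s-2n}}{\Gamma(1+\frac s2-n)}
   +\sum_{1\le2n+1<M}\frac{\beta^*_n(F)\,\sigma^{-2n-1}}{\Gamma(\frac12-n)},
\end{align*}
with $d=0$ in the second line.

\begin{theorem}[The remainder]\label{thm:remainder}
Let $X$ be a Bernoulli sum and $R=2$, or let $X\sim\Bin(N,p)$ and $R=2\pi/\max(p,q)$. Let
$s\ge0$ and $|c-\mu|\le D$. There is a constant $C$, depending only on $s$ and $D$, such that
for all $M\ge1$
\begin{equation}\label{eq:remainder}
 |S_s(c)-\mathcal S_M|\le C\,M^{s+3+4D}\,\frac{\Gamma(M/2)}{(R\sigma^2)^{M/2}} .
\end{equation}
For $s>0$ the same bound, with $D=0$, holds for $|\E Y^s-\mathcal E_M|$. In particular, if
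$\sigma\ge1$ and $M=2R\sigma^2$, then
\begin{equation}\label{eq:optimal}
 |\E Y^s-\mathcal E_M|\le C_s\,\sigma^{2s+5}e^{-R\sigma^2}.
\end{equation}
\end{theorem}

\begin{proof}
Constants $C$ depend only on $s$ and $D$. Put
\[
 \rho=\sqrt R,\quad \gamma=s+2+4D,\quad v=\frac{\rho M}{M+1},\quad
 \varepsilon=\frac{\Gamma(M/2)}{(R\sigma^2)^{M/2}} .
\]
We shall use $\sqrt2\le\rho\le2\sqrt\pi$, $v\ge\rho/2$, $(\rho/v)^M\le e$, and
\begin{equation}\label{eq:eps}
 \int_0^\infty e^{-\sigma^2t^2}(t/\rho)^{M-1}\mathrm dt=\tfrac12\rho\,\varepsilon .
\end{equation}

\emph{The coefficients.} By Lemmas~\ref{lem:universal} and \ref{lem:binomial}, $z(w)$ maps
$|w|<\rho$ univalently into $|\Im z|<2\pi$. So Lemma~\ref{lem:change} applies with $V=F$. The
function $\tanh(z(w)/8)$ maps this disc into the unit disc and vanishes at $0$. With
$r=|w|/\rho$, the Schwarz--Pick lemma gives
\[
 |z|\le4\log\frac{1+r}{1-r},\qquad |\Im z|\le8\arctan r\le2\pi-4(1-r),\qquad
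 |z'|\le\frac8{\rho(1-r^2)} .
\]
Koebe's growth theorem gives $|z|\ge\sqrt2\,|w|/4$. Together with \eqref{eq:Hbound}, these
bounds yield $|G_1|+|G_2|\le C(1-r)^{-\gamma}$. By Cauchy's estimate on the circle
$r=(k+1)/(k+2)$, the Taylor coefficients of either function satisfy
\begin{equation}\label{eq:gk}
 |g_k|\le C(k+1)^\gamma\rho^{-k}.
\end{equation}

\emph{The path.} In both cases $0<\Im z(it)<\pi$ for $0<t<\rho$. Let $z_1=z(iv)$. In
Lemma~\ref{lem:inversion} take the path that goes vertically from $\Re z_1-i\pi$ to
$\bar z_1$, follows the image of the slightly indented segment $[-iv,iv]$, and goes vertically
from $z_1$ to $\Re z_1+i\pi$.

Each $|q_j+p_je^{x+iy}|$ decreases as $|y|$ increases in $[0,\pi]$. So on the vertical pieces
$|e^{\sigma^2F}|\le e^{-\sigma^2v^2}$. On them we also have $|z|\ge|z_1|\ge\frac14$, whence
$|L_s|\le C$, and $|e^{-dz}|\le e^{D|z_1|}\le(2M+1)^{4D}$. The inequality
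$y^me^{-y}\le\Gamma(m+1)$ gives
\[
 e^{-\sigma^2v^2}\le\Gamma(M/2+1)(\sigma v)^{-M}\le\tfrac12eM\varepsilon .
\]
The vertical pieces therefore contribute at most $CM^{4D+1}\varepsilon$.

\emph{The middle piece.} By \eqref{eq:split} it is the sum of the two integrals
\[
 \frac1{2\pi i}\int_{-iv}^{iv}e^{\sigma^2w^2}\sum_{k\ge0}g_kw^{k-\lambda-1}\,\mathrm dw,
\]
with $\lambda=s$ for $G_1$ and $\lambda=-1$ for $G_2$. Let $K=\lceil M+\lambda\rceil$, so that
$0\le K\le CM$. For $|w|=t\le v$, \eqref{eq:gk} gives
\[
 \sum_{k\ge K}|g_k|t^{k-\lambda-1}
 \le C\Bigl(\frac t\rho\Bigr)^{M-1}\sum_{j\ge0}(K+j+1)^\gamma\Bigl(\frac M{M+1}\Bigr)^j
 \le CM^{\gamma+1}\Bigl(\frac t\rho\Bigr)^{M-1}.
\]
This part of the integrand is bounded near $0$, so it needs no indentation. By \eqref{eq:eps}
it contributes at most $CM^{\gamma+1}\varepsilon$.

In the terms with $k<K$ we extend the path to $\pm i\infty$. Here $k-\lambda<M$, so for
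$t\ge v$
\[
 |g_k|t^{k-\lambda-1}\le CM^\gamma(t/v)^{k-\lambda-1}\le CM^\gamma(t/v)^{M-1}
 \le CM^\gamma(t/\rho)^{M-1}.
\]
By \eqref{eq:eps}, extending all $K$ terms costs at most $CM^{\gamma+1}\varepsilon$. By
\eqref{eq:model}, the extended integrals add up to $\mathcal S_M$; the odd coefficients of
$G_2$ drop out at poles of $\Gamma$. This proves \eqref{eq:remainder}.

The bound for $\E Y^s$ follows by Remark~\ref{rem:fold}, since $X$ and $N-X$ have the same
$\sigma$ and $R$. Stirling's formula then gives \eqref{eq:optimal}.
\end{proof}

\begin{remark}[Other laws]
A nondegenerate hypergeometric variable is, up to an integer shift, a Bernoulli sum in law
\cite{vatutin}, so it is covered with $R=2$. Letting $N\to\infty$ with $Np$ fixed gives the
theorem for the Poisson law, with $F(z)=e^z-1-z$ and $R=2\pi$.
\end{remark}

\begin{remark}[Relation to known expansions]\label{rem:exp-lit}
Expansions of fixed length have a long history. Moments of real order in the central limit
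theorem were studied by von Bahr \cite{vonbahr} and, for lattice sums, by Hall \cite{hall}.
For lattice distribution functions see \cite[\S23]{bhattacharya}, and for non-identical
summands \cite{deheuvels,dolgopyat}. Zeta values as the lattice correction at an algebraic
singularity are due to Navot \cite{navot}. The inversion integral for a lattice tail and the
quadratic substitution are standard in saddle-point approximation \cite{daniels}. We
therefore do not claim the existence of an expansion at fixed $p$ and fixed $M$. The
contribution of Theorem~\ref{thm:remainder} is a bound that holds for all $M$ and all success
probabilities at once, with the two values of $R$ that are shown next to be optimal.
\end{remark}

\section{The two constants are sharp}\label{sec:sharp}

In this section $s>0$ is not an even integer. Let $t_n$ be the whole term of order
$\sigma^{-2n-1}$ in the expansion of $\E Y^s$, that is, the jump of $\mathcal E_M$ at
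$M=2n+1$. The first sum in $\mathcal E_M$ contributes to it only when $s$ is odd. Put
$\widetilde Z(z)=Z_s(z,h)+\Gamma(s+1)z^{-s-1}$ for odd $s$, and $\widetilde Z(z)=Z_s(z,h)$
otherwise. By Lemma~\ref{lem:change} and the reflection formula,
\begin{equation}\label{eq:tn}
 t_n=\frac{(-1)^n\Gamma(n+\frac12)}{\pi\,\sigma^{2n+1}}\,[w^{2n}]\,G(w),\qquad
 G(w)=\widetilde Z(z(w))\,z'(w).
\end{equation}
Since $t_n$ is a difference of two remainders, a bound
\begin{equation}\label{eq:hypothetical}
 |\E Y^s-\mathcal E_M|\le CM^C\,\Gamma(M/2)(R'\sigma^2)^{-M/2}\qquad(M\ge1)
\end{equation}
implies $\limsup_n|t_n/n!|^{1/n}\le1/(R'\sigma^2)$.

For the binomial we may assume $p\le\frac12$, by symmetry. Let
$m_s=2^{-s/2}\Gamma(s+1)/\Gamma(1+s/2)$ be the $s$th absolute moment of the standard normal law.

\begin{theorem}[Late terms for the binomial]\label{thm:late}
Fix $0<p\le\frac12$ and $s>0$, not an even integer. Put $\eta=1$ if $p<\frac12$ and $\eta=2$
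if $p=\frac12$. For $X\sim\Bin(N,p)$, as $n\to\infty$ and uniformly in $N$,
\begin{multline}\label{eq:late}
 t_n=\frac{\eta\,m_s\sigma^s}\pi\,\sin\frac{\pi s}2\;
 \frac{\Gamma\bigl(n+\frac{s+1}2\bigr)}{(2\pi Np)^{n+(s+1)/2}}\\
 \times\Bigl[\cos\Bigl(2\pi h+\frac{\pi n}2-\frac{\pi(s+3)}4\Bigr)+O(n^{-1/2})\Bigr].
\end{multline}
Consequently \eqref{eq:hypothetical} fails for every $R'>2\pi/q$ and every $C$. Moreover there
are $c_0>0$ and $M_0$, depending only on $s$ and $p$, such that for all $N$ and all $M\ge M_0$
\begin{equation}\label{eq:lower}
 \sup_{M\le M'\le M+5}|\E Y^s-\mathcal E_{M'}|\ge c_0\,\sigma^{s-2}e^{-2\pi Np}.
\end{equation}
\end{theorem}

\begin{proof}
Here $R=2\pi/q$ and $R\sigma^2=2\pi Np$. By Lemma~\ref{lem:binomial}, $G$ is holomorphic in
$W\setminus\{0\}$ and locally bounded there, uniformly in $h$. For odd $s$ it has a pole at
$0$, whose principal part does not affect \eqref{eq:tn}. If $p<\frac12$, the only points of
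the closed disc $|w|\le\sqrt R$ outside $W$ are $w_0$ and $\bar w_0$. If $p=\frac12$, their
negatives are outside $W$ too.

\emph{The singularity at $w_0$.} For $z$ near $2\pi i$ with $\Im z<2\pi$, the term $\ell=-1$
of \eqref{eq:Z} gives
\[
 \widetilde Z(z)=\kappa\,(z-2\pi i)^{-s-1}+\phi(z),\qquad
 \kappa=\tfrac12\Gamma(s+1)e^{-2\pi ih}(1-e^{-i\pi s}),
\]
where $\phi$ is holomorphic near $2\pi i$ and bounded uniformly in $h$. Put
$\chi=1-w^2/w_0^2$ and $\omega=\bar w_0\chi^{1/2}$. By \eqref{eq:return},
\[
 z(w)-2\pi i=\sqrt2\,\omega\,(1+O(\omega)),\qquad
 z'(w)=\frac{\sqrt2\,w_0}\omega\,(1+O(\omega)),
\]
and both factors $1+O(\omega)$ are holomorphic in $\omega$. Hence $G$ continues to a
neighbourhood of $w_0$ slit radially outwards. There, uniformly in $h$,
\[
 G(w)=\Lambda\,\chi^{-s/2-1}+O\bigl(|\chi|^{-(s+1)/2}\bigr),\qquad
 \Lambda=\kappa\,2^{-s/2}R^{-(s+1)/2}e^{3\pi i(s+3)/4}.
\]
Since $1-e^{-i\pi s}=2ie^{-i\pi s/2}\sin(\pi s/2)$,
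\[
 \frac\Lambda{\Gamma(1+s/2)}=m_s\,R^{-(s+1)/2}\sin\frac{\pi s}2\;e^{i\pi(s+3)/4-2\pi ih}.
\]

\emph{The coefficients.} We use singularity analysis
\cite[Thms VI.1, VI.3 and VI.5]{flajolet}. Suppose a function has finitely many singularities
on its circle of convergence and continues to a larger disc slit radially at them. Then the
contributions of the singularities add. For $b>0$, a local term $(1-w/w_0)^{-b}$ contributes
$w_0^{-k}k^{b-1}(1+O(1/k))/\Gamma(b)$ to the $k$th coefficient, and a local error
$O(|1-w/w_0|^{-b})$ contributes $O(|w_0|^{-k}k^{b-1})$. These estimates come from a contour
integral, so uniform bounds on the function give uniform errors.

In our case $\chi=2(1-w/w_0)(1+O(\chi))$ and $w_0^{-2n}=i^nR^{-n}$. So $w_0$ contributes
\[
 \frac{\Lambda\,i^n\,n^{s/2}}{2\,\Gamma(1+s/2)\,R^n}\bigl(1+O(n^{-1/2})\bigr)
\]
to $[w^{2n}]G$, and $\bar w_0$ contributes the conjugate. If $p=\frac12$, then $z(w)$ is odd
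and $h\in\{0,\frac12\}$. So $\widetilde Z$ and $G$ are even, and the other two singularities
double the result. Substituting in \eqref{eq:tn} and using
$\Gamma(n+\frac12)n^{s/2}=\Gamma(n+\frac{s+1}2)(1+O(1/n))$ gives \eqref{eq:late}.

\emph{The lower bounds.} Of the cosines for $n$ and $n+1$, one has modulus at least
$1/\sqrt2$. Hence $\limsup|t_n/n!|^{1/n}=1/(R\sigma^2)$, which excludes
\eqref{eq:hypothetical} for $R'>R$. Next, for $m\ge1$ and $y>0$,
\[
 \Gamma(m)y^{-m}=\int_0^\infty t^{m-1}e^{-yt}\,\mathrm dt\ge e^{-y}/y .
\]
So $\max(|t_n|,|t_{n+1}|)\ge2c_0\sigma^{s-2}e^{-2\pi Np}$ for all large $n$, uniformly in $N$.
The interval $[M,M+4)$ contains two consecutive odd integers. On one side of each jump the
error is at least half the jump, and \eqref{eq:lower} follows.
\end{proof}

\begin{theorem}[The constant for Bernoulli sums]\label{thm:two}
Let $s>0$ not be an even integer, and let $R'>2$. There are Bernoulli sums of arbitrarily
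large variance for which \eqref{eq:hypothetical} fails for every $C$.
\end{theorem}

\begin{proof}
Let $X$ be the sum of independent $\Bin(K,p)$ and $\Bin(K,q)$ variables, with $p<\frac12$ and
$K$ arbitrary. Then $h=0$, $\sigma^2=2Kpq$ and
\[
 F(z)=\frac{\log\bigl(1+2pq(\cosh z-1)\bigr)}{2pq}.
\]
The functions $F$, $\widetilde Z$ and $G$ are even. Along the segment from $0$ to $i\pi$, $F$
decreases from $0$ to $-R_p$, where $R_p=-\log(1-4pq)/(2pq)$, and $F'$ vanishes only at the
endpoints. So $z(w)$ continues along the segment from $0$ to $i\sqrt{R_p}$. At its end
$z\to i\pi$ and $z'=2w/F'(z)\to\infty$. By \eqref{eq:Z},
\[
 \widetilde Z(i\pi)=-\Gamma(s+1)\sin\frac{\pi s}2\sum_\ell|(2\ell+1)\pi|^{-s-1}\ne0,
\]
where $\ell$ runs over all integers if $s$ is odd, and over the nonzero integers otherwise.
Thus $G$ is unbounded at that end, and its Laurent series at $0$ has outer radius at most
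$\sqrt{R_p}$. Since $G$ is even, \eqref{eq:tn} gives
$\limsup|t_n/n!|^{1/n}\ge1/(R_p\sigma^2)$. Finally $R_p\to2$ as $p\to0$, so we can choose $p$
with $R_p<R'$.
\end{proof}

\begin{remark}[Earlier work on late terms]\label{rem:late-lit}
The principle that neighbouring saddles govern the late terms of a saddle-point expansion is
developed by Berry and Howls \cite{berry}. The saddles here are $\pm2\pi i$ in
Theorem~\ref{thm:late} and $\pm i\pi$ in Theorem~\ref{thm:two}. The closest results we know are
those of Nemes \cite{nemes1,nemes2} on error bounds and late coefficients for the incomplete
gamma function, which corresponds to the Poisson tail. For $s=1$ the binomial moment is a
gamma quotient, and \eqref{eq:late} agrees with the growth of its logarithmic coefficients in
\cite[Thm 4.2]{elezovic_mad}.
\end{remark}

\section{Consequences for the tail and the odd moments}\label{sec:consequences}

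Let $\tau_j$ be the $j$th cumulant of $X$ divided by $\sigma^2$, and put
\[
 Q_k(\lambda)=[z^k]\bigl(2F(z)/z^2\bigr)^\lambda .
\]
Logarithmic differentiation gives $Q_0=1$ and
\begin{equation}\label{eq:Q}
 kQ_k(\lambda)=\sum_{j=1}^k(\lambda j+j-k)\,\frac{2\tau_{j+2}}{(j+2)!}\,Q_{k-j}(\lambda).
\end{equation}
For the binomial, $\tau_2=1$ and $\tau_{j+1}=\frac{\mathrm d}{\mathrm dp}(pq\,\tau_j)$. For any
$s>0$, the two series in $\mathcal E_M$ begin as follows:
\begin{multline*}
 \E Y^s\sim m_s\sigma^s\Bigl[1+\frac{s(s-2)\bigl(3\tau_4+(s-4)\tau_3^2\bigr)}{72\sigma^2}
   +\cdots\Bigr]\\
 +\frac{\zeta(-s,h)+\zeta(-s,1-h)}{\sigma\sqrt{2\pi}}+\cdots .
\end{multline*}
So the lattice position does not enter before the order $\sigma^{-1}$, however large $s$ is.

\begin{corollary}[All tail coefficients]\label{cor:tail}
Let $X$ and $R$ be as in Theorem~\ref{thm:remainder}. Let $\mu+\delta\in\Z$ with
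$|\delta-1|\le D$, and put
\[
 \psi_n(\delta)=2(-1)^n(2n-1)!!\sum_{j=0}^{2n+1}\frac{(-1)^j}{j!}\,
   Q_{2n+1-j}\bigl(-n-\tfrac12\bigr)B_j(\delta).
\]
Then for every integer $m\ge0$, with $C$ depending only on $D$,
\[
 \Bigl|2\Pr\{X\ge\mu+\delta\}-1-\frac1{\sqrt{2\pi}}\sum_{n<m}
   \frac{\psi_n(\delta)}{\sigma^{2n+1}}\Bigr|
 \le C\,\frac{(m+1)^{3+4D}\,\Gamma(m+\frac12)}{(R\sigma^2)^{m+1/2}} .
\]
For the binomial, the weight of $B_j(\delta)$ in $\psi_n$ is a polynomial in $pq$ if $j$ is
odd, and $q-p$ times such a polynomial if $j$ is even.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:remainder} with $s=0$, $c=\mu+\delta-1$ and $M=2m+1$. Then $a=1$ and
$d=\delta-1$. The term $k=0$ of $\mathcal S_M$ is $\frac12$, and the other terms with even $k$
vanish. We have
\[
 e^{-dz}\bigl(1+zH_0(z,1)\bigr)=\frac{ze^{-\delta z}}{1-e^{-z}}
 =\sum_{j\ge0}B_j(\delta)\frac{(-z)^j}{j!},
\]
and $\alpha_{2n+1}(F)+\beta_n(F)$ is the coefficient of $z^{2n+1}$ in the product of this series
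with $(F/z^2)^{-n-1/2}$. Since $2^{n+1/2}/\Gamma(\frac12-n)=(-1)^n(2n-1)!!\sqrt{2/\pi}$, the
expansion follows.

For the binomial, $Q_k$ is a polynomial in $p$. Exchanging $p$ and $q$ replaces $F(z)$ by
$F(-z)$, and so multiplies $Q_k$ by $(-1)^k$. This gives the last assertion.
\end{proof}

The coefficients of \cite[Thm 4.1]{elezovic} are $\Psi_n=(pq)^{-n}\psi_n$. Thus the parity
pattern displayed there for $n=0,1$ holds for every $n$. The recursion \eqref{eq:Q}
reproduces those two coefficients, and the next one is
\[
\begin{aligned}
 (pq)^2\Psi_2={}&-\frac{B_5(\delta)}{20}-\frac{5(2-5pq)}{36}B_3(\delta)
   -\frac{(1-pq)^2}{144}B_1(\delta)\\
 &-(q-p)\Bigl[\frac5{24}B_4(\delta)+\frac{3-pq}{24}B_2(\delta)
   -\frac{13+4pq+25p^2q^2}{6048}\Bigr].
\end{aligned}
\]

\begin{corollary}[All odd-moment coefficients]\label{cor:odd}
Let $X$ be a Bernoulli sum and $m\ge1$ odd. The coefficient of $\sigma^{m-2n}$ in the expansion
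of $\E Y^m$ in Theorem~\ref{thm:remainder} is
\[
 \frac{2^{-\lambda}}{\Gamma(1+\lambda)}\Bigl[m!\,Q_{2n}(\lambda)
  -\sum_{j=m+1}^{2n}\frac{(-1)^jQ_{2n-j}(\lambda)}{j\,(j-m-1)!}\,B_j(h)\Bigr],
 \qquad\lambda=\frac m2-n .
\]
In particular the first $(m+1)/2$ coefficients do not involve $h$.
\end{corollary}

\begin{proof}
Here $Z_m=H_m$, and the terms of order $\sigma^{m-2n}$ in $\mathcal E_M$ have the combined
coefficient
\[
 \frac1{\Gamma(1+\lambda)}\,[z^{2n}]\bigl(m!+z^{m+1}H_m(z,h)\bigr)(F/z^2)^\lambda .
\]
Insert \eqref{eq:Htaylor} and $\zeta(1-j,h)=-B_j(h)/j$.
\end{proof}

For example, for the binomial with $\sigma\ge1$, and with an absolute implied constant,
\begin{multline*}
 \E|X-Np|^3=2\sqrt{\frac2\pi}\,\sigma^3\Bigl[1+\frac{1-7pq}{12\sigma^2}\\
 +\Bigl(\frac{1+46pq-353p^2q^2}{4320}-\frac{B_4(h)}8\Bigr)\frac1{\sigma^4}
 +O(\sigma^{-6})\Bigr].
\end{multline*}

\section{Concluding remarks}\label{sec:conclusion}

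The convergent series \eqref{eq:exact} and the asymptotic series $\mathcal E_M$ come from one
integral and one coefficient formula, used with $V=U$ and with $V=F$. The convergent series
needs the saddle-point map along the whole path of steepest descent, and we have obtained it
only for the binomial. The asymptotic series needs the map only in a disc, which
Lemma~\ref{lem:universal} supplies for every Bernoulli sum.

Sharpness has been proved for the constant $R$, and for absolute moments. The power of $M$ in
\eqref{eq:remainder} has not been optimised, and the bounds \eqref{eq:optimal} and
\eqref{eq:lower} differ by a power of $\sigma$. Formula \eqref{eq:late} suggests that the
true order of the error at optimal truncation is $\sigma^{s-1}e^{-2\pi N\min(p,q)}$, up to an
oscillating factor. We have not proved this.

\end{document}
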